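# The rates of convergence of the dual proximal algorithm for generalized linear fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which rates of convergence the dual proximal algorithm of El Haffari and Roubi can have on generalized linear fractional programs, and how they depend on the regularizing parameter α. The feasible set is a polytope, α is constant, and the auxiliary problems are solved exactly. If the primal and dual solutions are unique, the regularization becomes inactive after finitely many steps, and the rate has an explicit expression independent of α. If only the dual solution is assumed unique, the rate takes finitely many values for small α. In general, for rational data, parameter and starting point, the possible root convergence factors are exactly the numbers in [0,1) that are upper limits of computable sequences of rationals. Moreover, there are a problem with eight ratios and a starting point for which the unregularized algorithm stops after one step, while finite termination of the regularized algorithm is an undecidable property of the rational number α.

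**Keywords.** Multi-ratio fractional programs, proximal point algorithm, duality, rate of convergence, counter machines.

**Mathematics Subject Classification.** 90C32, 49M29, 65K05, 03D35.

## 1. Introduction

We consider generalized linear fractional programs

$$(P)\qquad \lambda_*=\min_{x\in X}\max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},$$

where $X$ is a nonempty polytope, the functions $f_i,g_i$ are affine, and $g_i>0$ on $X$.

The Dinkelbach-type algorithm of [6] solves $(P)$ through a sequence of parametric problems. Its prox-regularization was introduced in [10] and studied further in [16].

A dual algorithm was proposed by Barros et al. [2], with a linear estimate of the error and a condition for superlinear convergence. El Haffari and Roubi [7] regularized it by a proximal term with parameter $\alpha$, and proved linear convergence for $(P)$ when $\alpha$ is small. In their tests, the number of iterations is often the same for several values of $\alpha$ and for the unregularized algorithm.

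These estimates are upper bounds. Our purpose is to determine the rates that actually occur, and to find out whether their apparent independence of $\alpha$ is a general fact. For exact steps and constant $\alpha$, we obtain the following answers.

- If the primal and dual solutions are unique, the regularized and unregularized steps eventually coincide, and the rate is explicit (Theorem 3.1).
- If the dual solution is unique and $\alpha$ is small, the algorithm terminates or the quotients of successive errors converge to one of finitely many numbers (Theorem 3.2).
- On one rational problem with eight ratios and one starting point, no algorithm can decide from $\alpha$ whether the method terminates, or approximate its rate (Theorem 5.4).
- For rational inputs, the possible rates are exactly the upper limits of computable rational sequences that lie in $[0,1)$. A single problem produces, as $\alpha$ varies, all those in a given compact subinterval of $(0,1)$ (Theorem 5.5).

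The last two results remain true if we require either the dual solution or the primal solution to be unique, the latter at the cost of one more ratio. They contrast with the ordinary proximal point algorithm, which terminates finitely on solvable polyhedral problems [8].

The simulation of machines by piecewise affine maps is classical [3, 13], and we borrow from this literature the coding of counters by geometric sequences. The description of a set of growth rates by a computability condition follows the example of [11]. Closer to optimization, chaos occurs in affine scaling [5], replicator dynamics is Turing complete [1], and block Gauss–Seidel methods may fail to converge effectively for computable objective functions [4]. Here the data are rational, and the algorithm is monotone and converges linearly for every $\alpha$. The computation takes place in the direction from which the iterates approach the solution. We know of no earlier result of this kind in fractional programming.

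## 2. The dual algorithm and its regularization

Let $e$ be the vector of ones, $\Sigma=\{y\in\mathbb R^m\mid y\ge0,\ e^\top y=1\}$, and $h^\lambda=f-\lambda g$. Define

$$c(y)=\min_{x\in X}\frac{y^\top f(x)}{y^\top g(x)},\qquad \phi(\lambda,y)=\min_{x\in X}y^\top h^\lambda(x).$$

Both minima are attained at vertices $x^j$ of $X$. The dual problem is to maximize $c$ over $\Sigma$. Its value is $\lambda_*$ [2], and we denote its solution set by $\Gamma^*$.

**Algorithm 2.1.** Let $\alpha\ge0$.

1. Take $y_0\in\Sigma$, and set $c_0=c(y_0)$ and $k=0$.
2. Let $y_{k+1}$ maximize $\phi(c_k,y)-\alpha\|y-y_k\|^2$ over $\Sigma$.
3. Set $c_{k+1}=c(y_{k+1})$, increase $k$ by one and return to 2.

For $\alpha=0$ this is the method of [2]. For $\alpha>0$ it is the exact form of ([7], Algorithm 4.1). We put

$$\varepsilon_k=\lambda_*-c_k,\qquad R(\alpha)=\limsup_{k\to\infty}\varepsilon_k^{1/k},$$

and call $R(\alpha)$ the *rate*. The algorithm *terminates* if $\varepsilon_k=0$ for some $k$.

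We write $P_U$ for the Euclidean projection onto a polytope $U$, and $\mathcal N_U(u)$ for its normal cone at $u$. Expanding the square shows that, for $\alpha>0$, we have $y_{k+1}=\bar y$ whenever $\bar y\in\Sigma$ and

$$\phi(c_k,y)\le\phi(c_k,\bar y)+2\alpha(\bar y-y_k)^\top(y-\bar y)\quad\text{for all }y\in\Sigma. \tag{2.1}$$

We shall use Hoffman's bound [12]: the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation, and the constant depends only on the matrix. In particular, there is $\kappa>0$ such that

$$\phi(\lambda_*,y)\le-\kappa\operatorname{dist}(y,\Gamma^*)\quad\text{for all }y\in\Sigma. \tag{2.2}$$

Let $\delta$ and $\Delta$ be the smallest and largest values of the $g_i$ on $X$.

**Lemma 2.2.** *For every $\alpha\ge0$, the sequence $\{\varepsilon_k\}$ is nonincreasing and tends to zero, and*

$$\operatorname{dist}(y_k,\Gamma^*)\le\frac\Delta\kappa\,\varepsilon_k,\qquad \varepsilon_{k+1}\le\Big(1-\frac\delta\Delta\Big)\varepsilon_k+\frac{\alpha\Delta}{\kappa^2}\,\varepsilon_k^2.$$

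*In particular, $R(\alpha)\le1-\delta/\Delta$.*

*Proof.* Since $\phi(c_k,y_{k+1})\ge\phi(c_k,y_k)=0$, we have $c_{k+1}\ge c_k$. The slopes of $\phi(\cdot,y)$ lie in $[-\Delta,-\delta]$. Hence $\phi(\lambda_*,y_k)\ge-\Delta\varepsilon_k$, and (2.2) gives the first inequality. Comparing $y_{k+1}$ with $P_{\Gamma^*}(y_k)$ in step 2, we get

$$\Delta(\varepsilon_k-\varepsilon_{k+1})\ge\phi(c_k,y_{k+1})\ge\delta\varepsilon_k-\alpha\operatorname{dist}(y_k,\Gamma^*)^2,$$

which gives the second. Convergence to zero follows from this for $\alpha=0$, and is ([7], Theorem 5.11) for $\alpha>0$. □

## 3. Rate of convergence under uniqueness assumptions

In this section $\Gamma^*=\{y_*\}$, and $F$ denotes the face of $X$ on which the minimum defining $c(y_*)$ is attained. This face may contain points that do not solve $(P)$ ([7], Example 5.4).

### 3.1. Unique primal and dual solutions

The next proof combines strict complementarity with the sharpness argument of [8]. For $\alpha=0$, upper estimates of a similar form appear in [2].

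**Theorem 3.1.** *Assume that $(P)$ has a unique solution $x_*$ and that $\Gamma^*=\{y_*\}$. For every $\alpha\ge0$ and $y_0\in\Sigma$, the point $y_{k+1}$ is the unique maximizer of $\phi(c_k,\cdot)$ over $\Sigma$ for all large $k$, and*

$$\varepsilon_{k+1}=\left(1-\frac{y_*^\top g(x_*)}{\max_{x\in F}y_*^\top g(x)}\right)\varepsilon_k+O(\varepsilon_k^2).$$

*Proof.* Write $h=h^{\lambda_*}$. Let $I_*$ be the support of $y_*$, and $G$ the corresponding face of $\Sigma$. The matrix game with entries $h_i(x^j)$ has value zero and has a strictly complementary pair of optimal strategies [9]. By uniqueness, this means that $x_*$ lies in the relative interior of $F$, that $h_i(x_*)=0$ for $i\in I_*$, and that $h_i(x_*)<0$ for $i\notin I_*$.

Let $T_F$ and $T_G$ be the direction spaces of the two faces. We claim that the bilinear form $(p,q)\mapsto q^\top Dh\,p$ on $T_F\times T_G$ is nondegenerate.

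If $p$ is in its kernel, the numbers $h_i(x_*+tp)$, $i\in I_*$, are equal. Their $y_*$-average is zero, so they vanish. Then $x_*+tp$ solves $(P)$ for small $t$, and $p=0$. If $q$ is in the kernel, $(y_*+tq)^\top h$ vanishes on $F$, and for small $t$ it is positive at the other vertices. Then $y_*+tq\in\Gamma^*$, and $q=0$.

Consequently, for $(\lambda,w)$ near $(\lambda_*,0)$ in $\mathbb R\times\mathbb R^m$, there are smooth functions $y(\lambda)\in G$ and $x(\lambda,w)\in F$, with $y(\lambda_*)=y_*$ and $x(\lambda_*,0)=x_*$, such that

- $y(\lambda)^\top h^\lambda(x)$ is constant for $x\in F$;
- $y^\top\big(h^\lambda(x(\lambda,w))-w\big)$ is constant for $y\in G$.

The strict inequalities off $F$ and $G$ persist. Thus this pair is a saddle point of $y^\top(h^\lambda(x)-w)$ on $X\times\Sigma$, and

$$\phi(\lambda,y)\le\phi(\lambda,y(\lambda))+w^\top(y-y(\lambda))\quad\text{for all }y\in\Sigma.$$

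As $w$ is an arbitrary small vector, $y(\lambda)$ is the unique maximizer of $\phi(\lambda,\cdot)$. By Lemma 2.2, $w=2\alpha(y(c_k)-y_k)$ tends to zero. So (2.1) yields $y_{k+1}=y(c_k)$ for large $k$.

On $F$, the function $y_{k+1}^\top h^{c_k}$ is equal to its value at $x_*$, which is $\varepsilon_k\,y_{k+1}^\top g(x_*)$. At the other vertices it is bounded below by a positive constant. Therefore, for large $k$,

$$c_{k+1}-c_k=\frac{\varepsilon_k\,y_{k+1}^\top g(x_*)}{\max_{x\in F}y_{k+1}^\top g(x)}.$$

The result follows because $y_{k+1}-y_*=O(\varepsilon_k)$. □

### 3.2. Unique dual solution and small parameter

**Theorem 3.2.** *Assume that $\Gamma^*=\{y_*\}$. There exist $\bar\alpha>0$ and a finite set $\Lambda$ such that, for every $\alpha\in(0,\bar\alpha]$ and $y_0\in\Sigma$, either Algorithm 2.1 terminates or $\varepsilon_{k+1}/\varepsilon_k$ converges to an element of $\Lambda$.*

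*Proof.* Suppose that it does not terminate, and set

$$u_k=\frac{y_k-y_*}{\varepsilon_{k-1}},\qquad \hat u_k=\frac{y_k-y_*}{\varepsilon_k},\qquad t_k=\frac{\varepsilon_k}{\varepsilon_{k-1}}.$$

By Lemma 2.2, both vectors have norm at most $\Delta/\kappa$, and $\limsup t_k<1$.

Let $\mathcal K$ be the cone of feasible directions of $\Sigma$ at $y_*$. For the vertices $x^j$ of $F$, put $a_j=h^{\lambda_*}(x^j)$ and $b_j=g(x^j)$, and define

$$\Psi(u,p)=\min_j\{a_j^\top u+b_j^\top(y_*+p)\},\qquad \rho(u)=\max_j\frac{-a_j^\top u}{b_j^\top y_*}.$$

The other vertices are inactive near $(\lambda_*,y_*)$. Hence, for bounded $u\in\mathcal K$ and small $\varepsilon>0$,

$$\phi(\lambda_*-\varepsilon,y_*+\varepsilon u)=\varepsilon\Psi(u,\varepsilon u),$$

and likewise $t_k=\rho(u_k)+o(1)$. It remains to show that $\{u_k\}$ converges to one of finitely many points.

By (2.2), $\min_ja_j^\top u\le-\kappa\|u\|$ on $\mathcal K$. So $V(p)=\max_{u\in\mathcal K}\Psi(u,p)$ is finite, concave and polyhedral, and the maximizers for $p=0$ form a polytope $U$. Near zero, $V(p)=V(0)+V'(p)$, where $V'$ is concave, polyhedral and positively homogeneous. Let $U'$ be the set of maximizers of $V'$ on $U$.

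Write $\varepsilon=\varepsilon_k$ and let $u\in U$. Hoffman's bound gives $u'\in\mathcal K$ with $\|u'-u\|=O(\varepsilon)$ and $\Psi(u',\varepsilon u)=V(\varepsilon u)$. Comparing $y_{k+1}$ with $y_*+\varepsilon u'$ in step 2, we obtain, uniformly in $u$,

$$\Psi(u_{k+1},\varepsilon u_{k+1})-\alpha\varepsilon\|u_{k+1}-\hat u_k\|^2\ge V(0)+\varepsilon\big[V'(u)-\alpha\|u-\hat u_k\|^2\big]-O(\varepsilon^2).$$

It follows that $\Psi(u_{k+1},0)\ge V(0)-O(\varepsilon)$, so that $\operatorname{dist}(u_{k+1},U)=O(\varepsilon)$. Moreover, $\Psi(u_{k+1},\varepsilon u_{k+1})\le V(0)+\varepsilon V'(u_{k+1})$. Thus $P_U(u_{k+1})$ maximizes the bracket over $U$ up to $O(\varepsilon)$.

On $U$, the function $V'$ falls below its maximum by at least a fixed multiple of $\operatorname{dist}(u,U')$. The Lipschitz constant of $\|\cdot-\hat u_k\|^2$ on $U$ is bounded in terms of the problem alone. So, for $\alpha$ below a threshold $\bar\alpha$, the exact maximizer of the bracket is $\bar u_{k+1}=P_{U'}(\hat u_k)$. By strong concavity,

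$$\|u_{k+1}-\bar u_{k+1}\|=O(\sqrt{\varepsilon_k}).$$

Put $d_k=\bar u_{k+1}-\bar u_k$. Since $u_k=t_k\hat u_k$, we have

$$u_k-t_k\bar u_{k+1}\in\mathcal N_{U'}(\bar u_{k+1}). \tag{3.1}$$

Taking the scalar product with $d_k$ gives $(1-t_k)\bar u_k^\top d_k\ge-O(\sqrt{\varepsilon_{k-1}})$. Hence

$$\|\bar u_{k+1}\|^2\ge\|\bar u_k\|^2+\|d_k\|^2-O(\sqrt{\varepsilon_{k-1}}).$$

The error terms are summable, so $d_k\to0$. By (3.1), every cluster point $u$ of $\{\bar u_k\}$ satisfies $u\in\mathcal N_{U'}(u)$. It is therefore the point of least norm in the affine hull of a face of $U'$. There are finitely many such points, and since $d_k\to0$, the sequence converges to one of them. □

## 4. Problems with a prescribed rescaled iteration

We now prescribe the evolution of the vectors $u_k$ and construct the fractional program from it.

Let $H=\{z\in\mathbb R^m\mid e^\top z=0\}$. A *model* in $H$ consists of a nonempty polytope $U\subset H$, a vector $b\in H$, and a function $\rho(z)=\max_l\ell_l^\top z$, with finitely many $\ell_l\in H$, such that $\rho>0$ on $H\setminus\{0\}$ and $\rho<1$ on $U$. For $\alpha>0$ and $u\in U\setminus\{0\}$, set

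$$T_\alpha(u)=P_U\Big(\frac u{\rho(u)}+\frac b\alpha\Big).$$

If $b^\top u$ has a unique maximizer $u^\circ$ on $U$, we also set $T_0(u)=u^\circ$.

**Proposition 4.1.** *Given a model and $\alpha_{\max}>0$, there are a problem $(P)$ with $m$ ratios and a number $\bar\varepsilon>0$ with the following properties. We have $\lambda_*=0$ and $\Gamma^*=\{y_*\}$, where $y_*=e/m$. If $y_0=y_*+\varepsilon_{-1}u_0$, with $u_0\in U$ and $0<\varepsilon_{-1}\le\bar\varepsilon$, then for $0<\alpha\le\alpha_{\max}$ the iterates satisfy*

$$y_k=y_*+\varepsilon_{k-1}u_k,\qquad \varepsilon_k=\rho(u_k)\varepsilon_{k-1},\qquad u_{k+1}=T_\alpha(u_k), \tag{4.1}$$

*until $u_k=0$, if this occurs. The same holds for $\alpha=0$ when $T_0$ is defined.*

*One more ratio can be added so that $(P)$ has a unique solution and the iterates from $(y_0,0)$ are $(y_k,0)$. If the model is rational, both problems can be taken rational.*

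*Proof.* Write $U=\{u\in H\mid a_i^\top u\le\beta_i,\ 1\le i\le p\}$ with $a_i\in H$, and put $a_0=0$, $\beta_0=0$. Choose $\gamma>0$ with $\rho\ge\gamma\|\cdot\|$ on $H$. Then choose rational numbers $M$ and $W$ such that

$$M+\beta_i-2\|b\|\ge1+\|a_i\|/\gamma\quad(0\le i\le p),\qquad W\big(1-\max_U\rho\big)\ge M+2\|b\|.$$

Let $X$ be a standard simplex with vertices $x^0,\dots,x^p$ and one more vertex $\tilde x^l$ for each $l$. Define the affine maps $f$ and $g$ by

$$f(x^i)=-a_i,\quad g(x^i)=(M+\beta_i)e+2b,\qquad f(\tilde x^l)=-W\ell_l,\quad g(\tilde x^l)=We.$$

Then $g>0$. For $y=y_*+z\in\Sigma$, the quotient $y^\top f/y^\top g$ is at least $-\gamma\|z\|$ at $x^i$, and equals $-\ell_l^\top z$ at $\tilde x^l$. Hence

$$c(y_*+z)=-\rho(z). \tag{4.2}$$

This proves that $\lambda_*=0$ and $\Gamma^*=\{y_*\}$.

Take normal cones within $H$, and put $C_0=1+2\|b\|+2\alpha_{\max}(1/\gamma+\max_U\|u\|)$. By Carathéodory's theorem, there is a rational $C>0$ such that every vector of $\mathcal N_U(u)$ of norm at most $C_0$ has the form $\sum\mu_ia_i$, where $\mu_i\ge0$, $\sum\mu_i\le C$, and only constraints active at $u$ occur. Choose $\bar\varepsilon\le1/C$ with $y_*+\bar\varepsilon U\subset\Sigma$.

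Let $0<\varepsilon\le\bar\varepsilon$, $u\in U$ and $\bar y=y_*+\varepsilon u$. Let $w\in H$ be such that $2b-w$ belongs to $\mathcal N_U(u)$ and has norm at most $C_0$. We claim that

$$\phi(-\varepsilon,y)\le\phi(-\varepsilon,\bar y)+\varepsilon w^\top(y-\bar y)\quad\text{for all }y\in\Sigma. \tag{4.3}$$

Write $2b-w=\sum\mu_ia_i$ as above, and put $\bar x=x^0+\varepsilon\sum\mu_i(x^i-x^0)\in X$. At the vertices we have

$$\bar y^\top(f+\varepsilon g)(x^i)=\varepsilon(M+2b^\top\bar y)+\varepsilon(\beta_i-a_i^\top u),\qquad \bar y^\top(f+\varepsilon g)(\tilde x^l)\ge\varepsilon(M+2\|b\|).$$

Thus $\bar x$ attains the minimum defining $\phi(-\varepsilon,\bar y)$. On the other hand,

$$(f+\varepsilon g)(\bar x)=\varepsilon w+\zeta e,\qquad \zeta=\varepsilon\Big(M+\varepsilon\sum\mu_i\beta_i\Big)\ge\varepsilon.$$

The inequality $\phi(-\varepsilon,y)\le y^\top(f+\varepsilon g)(\bar x)$ now gives (4.3).

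Suppose that $y_k=y_*+\varepsilon_{k-1}u_k$ with $u_k\in U\setminus\{0\}$. By (4.2), $\varepsilon_k=\rho(u_k)\varepsilon_{k-1}$. Hence $y_k=y_*+\varepsilon_k\hat u$, where $\hat u=u_k/\rho(u_k)$ has norm at most $1/\gamma$. For $\alpha>0$, take

$$\varepsilon=\varepsilon_k,\qquad u=T_\alpha(u_k),\qquad w=2\alpha(u-\hat u).$$

Then $2b-w=2\alpha(\hat u+b/\alpha-u)\in\mathcal N_U(u)$, and (4.3) is precisely (2.1). For $\alpha=0$, the vector $2b$ is interior to $\mathcal N_U(u^\circ)$. So (4.3) holds at $u^\circ$ for all small $w\in H$, and $y_*+\varepsilon_ku^\circ$ is the unique maximizer in step 2. This proves (4.1).

Finally, let $g_{m+1}=1/3$, and let $f_{m+1}$ be $0$ at $x^0$ and $1/(3C)$ at the other vertices. The objective of $(P)$ is then zero at $x^0$ and positive elsewhere. The new component of $(f+\varepsilon g)(\bar x)$ is at most $2\varepsilon/3\le\zeta-\varepsilon/3$. Hence (4.3) holds on the larger simplex, with $w$ and $\bar y$ extended by zero and with the additional term $-\varepsilon y_{m+1}/3$ on the right. The iterates are therefore unchanged. □

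**Remark 4.2.** Let $m$ be a power of two, and let $S$ be Sylvester's Hadamard matrix of order $m$ with its column of ones removed. Then $S$ is a rational similarity from $\mathbb R^{m-1}$ onto $H$. Since similarities commute with projections, we may construct our models in $\mathbb R^{m-1}$.

## 5. Rate of convergence in the general case

### 5.1. Simulation of counter machines

Let $\omega=(0,\dots,0,1)\in\mathbb R^D$. An *automaton* in $\mathbb R^D$ has finitely many states $j$, numbered by consecutive integers. Each state carries

- a rational polytope $Q_j\subset\mathbb R^D$;
- a rational factor $\tau_j>1$, nondecreasing in $j$;
- a rational linear form $\chi_j$, with $\chi_j\le1$ on $Q_j$, and two successors $j^-\le j^+$.

A state without branching has $\chi_j=0$ and a single successor, which may be the symbol *stop*. All the polytopes lie in $\{v_D=0\}$, except that of one *reading state* $j_*$.

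From a configuration $(j,v)$ with $v\in Q_j$, the automaton moves to $j'=j^-$ if $\chi_j(v)=1$, and to $j'=j^+$ if $\chi_j(v)\le1/2$. It then replaces $v$ by

$$v'=P_{Q_{j'}}(\tau_{j'}v+\omega/\alpha).$$

We consider only runs in which one of these two cases always occurs. Observe that $\alpha$ matters only on entering the reading state.

**Lemma 5.1.** *For every automaton, after a shift of its numbering, there are a rational model in $\mathbb R^{D+3}$, a neighborhood $A$ of $1$, and a coding $u(j,v)\in U\setminus\{0\}$ such that, for $\alpha\in A$, each transition satisfies*

$$T_\alpha(u(j,v))=u(j',v'),\qquad \rho(u(j,v))=\frac j{\tau_{j'}\,j'}. \tag{5.1}$$

*If the run stops, the orbit of $T_\alpha$ reaches $0$. Moreover, $0$ is the unique maximizer of $b^\top u$ on $U$, and the coding preserves rationality.*

*Proof.* Let $J$ be the number of states, and choose an integer $K$ with $K(\min_j\tau_j-1)>J+2$. Number the states $K+1,\dots,K+J$. Add states $0,\dots,K$ with $Q_j=\{0\}$. Replace *stop* by $K$, and give each $j\in\{1,\dots,K\}$ the single successor $j-1$. Put

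$$\sigma_j=\begin{cases}J+1+j/K,&j\le K,\\(\tau_j-1)j,&j>K,\end{cases}\qquad \theta_j=j+\sigma_j.$$

The numbers $\sigma_j$ increase strictly and exceed $J$. Every successor $j'$ of $j$ satisfies $j'\ge j-J$, so $\theta_{j'}>j$.

Define $\psi_0=0$ and $\psi_{j+1}=\psi_j+(\sigma_j+\sigma_{j+1})/2$. Then $\psi_i-\psi_j>\sigma_j(i-j)$ for $i\ne j$. We may therefore choose a compact neighborhood $A\subset(0,\infty)$ of $1$ such that

$$\sigma_j(i-j)-(\psi_i-\psi_j)/\alpha<0\qquad(i\ne j,\ \alpha\in A). \tag{5.2}$$

For a small rational $\eta>0$, set

$$u(0,0)=0,\qquad u(j,v)=(j,\ \eta,\ \eta\psi_j,\ \eta jv)\quad(j\ge1),\qquad b=(0,\ 0,\ -1/\eta,\ \eta j_*\omega).$$

Let $U_j=u(j,Q_j)$, and let $U$ be the convex hull of all the $U_j$. On $U_j$ we have $b^\top u=-\psi_j+O(\eta^2)$. So $0$ is the unique maximizer of $b^\top u$ when $\eta$ is small.

Consider a transition from $(j,v)$ to the state $j'$, and put

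$$\xi=\frac{\theta_{j'}}j\,u(j,v)+\frac b\alpha,\qquad u'=P_{U_{j'}}(\xi).$$

For $j'>K$, the last block of $\xi$ is $\eta j'\big(\tau_{j'}v+(j_*/j')\omega/\alpha\big)$. The multiple of $\omega$ affects the projection only if $j'=j_*$. Hence $u'=u(j',v')$. For $j'\le K$ we have $u'=u(j',0)$.

The first coordinate of $\xi-u'$ is $\sigma_{j'}$, the third is $-1/(\alpha\eta)+O(\eta)$, and the others are $O(\eta)$. Therefore, for $u''\in U_i$ with $i\ne j'$,

$$(\xi-u')^\top(u''-u')=\sigma_{j'}(i-j')-(\psi_i-\psi_{j'})/\alpha+O(\eta^2).$$

The remainder is uniform over all configurations and all $\alpha\in A$. By (5.2), we can fix $\eta$ so that this product is always negative. For $u''\in U_{j'}$, the product is nonpositive by the definition of $u'$. Thus $u'=P_U(\xi)$.

It remains to construct $\rho$ so that $\rho(u(j,v))=j/\theta_{j'}$. For $j\ge1$, define on $Q_j$

$$\rho_j(v)=\frac j{\theta_{j^+}}+\Big(\frac j{\theta_{j^-}}-\frac j{\theta_{j^+}}\Big)\max\{0,\,2\chi_j(v)-1\}.$$

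This function has the required values and takes $Q_j$ into $(0,1)$. Since $j^-\le j^+$, it is the maximum of two affine functions. The first coordinate is a nonzero constant on $U_j$, so each of these functions is the restriction to $U_j$ of a rational linear form.

The linear form

$$\pi_j(u)=u_3/\eta-\sigma_ju_1+(j\sigma_j-\psi_j)u_2/\eta$$

equals $\psi_i-\psi_j-\sigma_j(i-j)$ on $U_i$ for $i\ge1$. It thus vanishes on $U_j$ and is positive on the other $U_i$, $i\ge1$. Subtract a large rational multiple of $\pi_j$ from the two forms associated with $j$, so that they become nonpositive on those other sets.

Let $\rho$ be the maximum of all the resulting forms and of the forms $\pm\gamma u_l$, $1\le l\le D+3$, with $\gamma>0$ small and rational. Then $\rho(u(j,v))=\rho_j(v)$ for $j\ge1$, and $\rho>0$ away from zero. By convexity, $\rho<1$ on $U$. Since $\theta_{j'}=\tau_{j'}j'$ for $j'>K$, we obtain (5.1). After *stop*, the orbit passes through the states $K,K-1,\dots,0$. □

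A *counter machine* [14] is a finite program acting on $\nu$ nonnegative integers. An instruction increases a counter by one, decreases a positive counter by one, or branches according to whether a counter is zero. We allow two exits, and we allow some instructions to be *marked*. Input $n$ means that the counters start at $(n,0,\dots,0)$. Put

$$\alpha(n)=(1+2^{1-n})^{-1}.$$

**Proposition 5.2.** *Consider a machine with $\nu$ counters, where $m=\nu+6$ is a power of two. Let $N>6\nu$ and $q\ge1$ be integers, and let $r\in(0,1)$ be rational. There are a rational problem $(P)$ with $m$ ratios and a unique dual solution, a rational $y_0$, and an integer $n_0$ with the following properties. For $\alpha=0$, Algorithm 2.1 terminates after one step. For $\alpha=\alpha(n)$ with $n\ge n_0$:*

1. *it terminates if and only if the machine with input $n$ reaches its first exit;*
2. *if the machine reaches its second exit, then $\varepsilon_{k+1}=r\varepsilon_k>0$ for all large $k$;*
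3. *if the machine runs forever, and the marked instructions have lower density $d$ among those executed, then $R(\alpha)=\big(2(1+q^2)^d\big)^{-1/N}$.*

*With $m+1$ ratios, the same holds with a unique primal solution instead of a unique dual solution.*

*Proof.* Take $D=\nu+2$, and represent the counters by $v=(2^{-n_1},\dots,2^{-n_\nu},0,0)$. Choose a rational $\tau>1$ with $\tau^{N-1}<2$.

We replace each instruction by a chain of $N$ states. Let $\Pi=2(1+q^2)$ if the instruction is marked, and $\Pi=2$ otherwise. The first $N-1$ states have factor $\tau$, and the last has factor $\Pi/\tau^{N-1}$. Define

$$B=[0,\Pi]^\nu\times\{0\}^2,\qquad B(i,a)=\{v\mid (v_1,\dots,v_\nu)\in[0,\Pi]^\nu,\ v_{\nu+1}=av_i,\ v_D=0\}.$$

Projecting a point of $B$ onto $B(i,a)$ and then onto $B$ divides $v_i$ by $1+a^2$ and changes nothing else. Along the chain, the first $\nu$ coordinates start in $[0,1]$ and the product of the factors is $\Pi$. So the bounds $0$ and $\Pi$ never interfere, and the dilations commute with these projections.

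For each counter, use three such pairs of states. In the first pair, take $a=q$ if the instruction is marked, and $a=0$ otherwise. In the other two, take $a\in\{0,1\}$. The whole chain then multiplies $v_i$ by $2$, $1$ or $1/2$, as we choose, which performs the instruction. The remaining states have the polytope $B$, except the last, which has $[0,1]^\nu\times\{0\}^2$.

For a test of counter $i$, the last state has the form $\chi(v)=v_i$. This equals $1$ if the counter is zero, and is at most $1/2$ otherwise. To ensure $j^-\le j^+$, give each chain two identical copies of its first state, an early one and a late one. All these copies have factor $\tau$, so we can number the early ones before the late ones. The zero branch of a test leads to an early copy, and all other jumps lead to late copies.

The two exits are represented by chains that leave the counters unchanged. The first is followed by *stop*. The second is followed by a state with polytope $\{0\}$ and factor $1/r$, which is its own successor.

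The run starts in a state with polytope $\{0\}$. Next comes the reading state, with polytope

$$\{(t,1,\dots,1,0,1+t)\mid0\le t\le1\},$$

and then the first instruction. Both of these states have factor $\tau$. Projecting $\omega/\alpha(n)$ onto the segment gives $t=(1/\alpha(n)-1)/2=2^{-n}$. The last coordinate is erased at the next step. The automaton thus executes the machine on input $n$.

Now apply Lemma 5.1, Remark 4.2 and Proposition 4.1, noting that $D+3=m-1$ and that $\alpha(n)\in A$ for large $n$. The assertion for $\alpha=0$ holds because $u^\circ=0$. Assertions 1 and 2 follow from (4.1) and (5.1). For an infinite run $j_0,j_1,\dots$, the same formulas give

$$\varepsilon_k=\varepsilon_{-1}\,\frac{j_0}{j_{k+1}}\prod_{i=1}^{k+1}\tau_{j_i}^{-1}.$$

After $s$ instructions, of which $s'$ are marked, we have $k=Ns+O(1)$, and $\varepsilon_k$ is within constant factors of $2^{-s}(1+q^2)^{-s'}$. This proves assertion 3. □

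**Lemma 5.3.** *There is one counter machine with marked instructions that has the following property. If $d\in[0,1]$ is the lower limit of a computable sequence of rationals, there are infinitely many inputs on which the machine runs forever and the marked instructions have lower density $d$.*

*Proof.* By rounding and truncating the sequence, we get a computable integer function $p$ with $0\le p(s)\le s$ and $\liminf p(s)/s=d$. The input will be any of the infinitely many indices of $p$ [15].

We first describe a machine without marks. It works in stages $s=0,1,\dots$. It stores $s$, a counter $Z$ initially set to $1$, and two pairs of counters that are used alternately. The parity of $s$ is recorded by using two copies of the program. During stage $s$, the current pair holds $(p(s),s-p(s))$ and is not modified.

Stage $s$ begins by multiplying $Z$ by $s+1$, through repeated addition. It then computes $p(s+1)$ from the input by a universal program and fills the other pair, adding one to $Z$ at each instruction of this second part. Let $Z_s$ be the value of $Z$ at the end of the stage, and $L_s$ the number of instructions in the stage. For some constant $C$,

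$$Z_s\ge(s+1)Z_{s-1},\qquad Z_s\le L_s\le CZ_s.$$

Hence $\sum_{i<s}L_i=o(L_s)$ and $L_s\ge(s+1)!$.

Now insert a delay before every instruction of the stages. The delay moves the first counter of the current pair to a spare counter and back, using marked instructions. It then does the same with the second counter, using unmarked instructions. Moving $a$ units takes $3a+1$ instructions. Thus stage $s$ becomes $L_s$ groups, each of $6s+5$ instructions of which $6p(s)+2$ are marked.

At the end of stage $s$, the overall proportion of marked instructions is $p(s)/s+o(1)$. So the lower density is at most $d$. Conversely, an initial segment ending in stage $s$ consists of complete groups and at most $6s+5=o(L_{s-1})$ further instructions. The proportions within the groups have lower limit $d$, so the lower density is at least $d$. □

### 5.2. Finite termination and the set of rates

**Theorem 5.4.** *Let $r\in(0,1)$ be rational. There are a rational problem $(P)$ with eight ratios and a unique dual solution, and a rational point $y_0$, such that:*

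1. *for $\alpha=0$, Algorithm 2.1 terminates after one step;*
2. *the set of rational $\alpha>0$ for which it terminates is undecidable;*
3. *no algorithm computes from every rational $\alpha>0$ an approximation of $R(\alpha)$ with error less than $r/2$.*

*With nine ratios, the same holds with a unique primal solution instead of a unique dual solution.*

*Proof.* There are disjoint recursively enumerable sets $E_1,E_2$ such that no decidable set contains $E_1$ and is disjoint from $E_2$ [15]. By Minsky's two-counter simulation ([14], Chapter 14), some machine with two counters, on input $2^n$, reaches its first exit exactly when $n\in E_1$ and its second exit exactly when $n\in E_2$.

Apply Proposition 5.2 with $\nu=2$. For large $n$ and $\alpha=\alpha(2^n)$, the algorithm terminates if $n\in E_1$, so that $R(\alpha)=0$. If $n\in E_2$, it does not terminate and $R(\alpha)=r$. A procedure contradicting assertion 2 or 3 would separate $E_1$ from $E_2$, apart from finitely many integers, which is impossible. □

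Since $r$ can be arbitrarily close to $1$, no general procedure has a better guaranteed error than the constant estimate $1/2$.

Let $\mathcal L$ be the set of real numbers that are upper limits of computable sequences of rationals. This is a class of the arithmetical hierarchy of real numbers [17], and it is strictly larger than the class of computable numbers.

**Theorem 5.5.** *The set of rates of Algorithm 2.1, over all rational problems $(P)$, rational starting points and rational $\alpha>0$, is exactly $\mathcal L\cap[0,1)$.*

*Moreover, there is an integer $m$ with the following property. For every $\epsilon\in(0,1/2)$, there are a rational problem with $m$ ratios and a unique dual solution, and a rational $y_0$, such that every number in $\mathcal L\cap[\epsilon,1-\epsilon]$ equals $R(\alpha)$ for rational values of $\alpha$ arbitrarily close to $1$. With $m+1$ ratios, the same holds with a unique primal solution instead.*

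*Proof.* For rational inputs, step 2 is a convex quadratic program with rational data. Hence $y_k$ and $c_k$ are rational and computable. The number $\lambda_*$ can be approximated to any accuracy by bisection and linear programming. We can therefore compute a rational within $1/k$ of $\varepsilon_k^{1/k}$, and $R(\alpha)\in\mathcal L$. By Lemma 2.2, $R(\alpha)<1$.

Conversely, take the machine of Lemma 5.3, and add unused counters so that $m=\nu+6$ is a power of two. Choose $N>6\nu$, and then $q$, so that

$$2^{-1/N}>1-\epsilon,\qquad \big(2(1+q^2)\big)^{-1/N}<\epsilon.$$

Consider the problem given by Proposition 5.2. Let $r\in\mathcal L\cap[\epsilon,1-\epsilon]$. After truncation, $r$ is the upper limit of a computable sequence lying in a compact subinterval of $(0,1)$. The function

$$d(t)=\frac{-N\log t-\log2}{\log(1+q^2)}$$

is decreasing, continuous and computable. So $d(r)\in(0,1)$ is the lower limit of a computable sequence of rationals. Lemma 5.3 and Proposition 5.2 give $R(\alpha(n))=r$ for infinitely many $n$.

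As $\epsilon$ is arbitrary, every element of $\mathcal L\cap(0,1)$ is a rate. The value $0$ is the rate of any terminating run. □

**Remark 5.6.** Algorithm 2.1 coincides with the exact, unscaled prox-regularization method of [10] applied to

$$\min_{y\in\Sigma}\max_j\frac{-y^\top f(x^j)}{y^\top g(x^j)}.$$

Thus termination and rate are not computable for that primal method either, already with eight variables.

## 6. Examples with three ratios

The influence of $\alpha$ can be seen on very small problems. Let $z^1=(1,1,-2)^\top$ and $z^2=(1,-1,0)^\top$, and put

$$U=\{z^1+sz^2\mid1\le s\le2\},\qquad b=-2z^2.$$

We identify a point of $U$ with $s$. Then $T_0(s)=1$ and $T_\alpha(s)=P_{[1,2]}(s/\rho(s)-2/\alpha)$. In both examples we use the problem and the starting points of Proposition 4.1, with $\alpha_{\max}=8$.

**Example 6.1.** Take $\rho(tz^1+sz^2)=\max\{t/3,\ s/2-t/3,\ -s\}$. On $U$,

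$$s/\rho(s)=\min\{3s,\ 6s/(3s-2)\}\in[3,4].$$

For $0\le\alpha\le2/3$ we get $T_\alpha=1$, and the rate is $1/3$. For $2\le\alpha\le8$ we get $T_\alpha=2$, and the rate is $2/3$. For $\alpha=1$,

$$T_1(s)=\min\Big\{3s-2,\ \frac4{3s-2}\Big\}.$$

This map sends each of $[1,4/3]$ and $[4/3,2]$ onto $[1,2]$. Let $E$ be any infinite set of indices. By compactness, some orbit lies in the second interval for $k\in E$ and in the first for $k\notin E$. It avoids $4/3$, because $4/3\mapsto2\mapsto1$ and $1$ is fixed. Hence $\varepsilon_k/\varepsilon_{k-1}>1/3$ for $k\in E$, and $\varepsilon_k/\varepsilon_{k-1}=1/3$ otherwise. The slow iterations can thus be placed at will by the choice of $y_0$.

**Example 6.2.** Take $\rho(tz^1+sz^2)=\max\{t-s/3,\ -t,\ s/6\}$, so that $\rho(s)=1-s/3$ on $U$. For $\alpha=0$ the rate is $\rho(1)=2/3$. For $\alpha=8$ we have $T_8(s)\ge\min\{2,s+1/4\}$, and the rate is $\rho(2)=1/3$. Here the regularization improves the rate.

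## 7. Conclusion and perspectives

When both solutions are unique, the regularization has no asymptotic effect, which agrees with the similar iteration counts reported in [7]. If either uniqueness assumption is dropped, the rate may depend on $\alpha$ in a noncomputable way, and its values are restricted only by the condition of Theorem 5.5.

The negative results concern exact arithmetic and specially constructed problems and starting points. They do not affect the linear bound of Lemma 2.2, and we do not claim that they persist under rounding errors.

Two questions remain open. The first is the smallest number of ratios for which termination is undecidable, which is at most eight. The second is whether the quotients $\varepsilon_{k+1}/\varepsilon_k$ of a nonterminating run always converge for small $\alpha$ when the dual solution is not unique.
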